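# Learning a Function from Noisy Samples: How Many Points a Given Distribution Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is to be recovered from values with noise level $\delta$ at $N$ independent points with distribution $\rho$. Hofinger and Pillichshammer proved that $N\ge\delta^{-4}$ points give a squared generalization error $O(\delta^2)$ for Sobolev functions of smoothness $s\ge d$.

We replace their condition by one that is necessary and sufficient, for every distribution and every separable Hilbert space with a bounded reproducing kernel. The constants are absolute. As consequences we obtain the order of the expected error for the worst distribution and, in Sobolev spaces with $s>d/2$, for each doubling measure. This includes densities that decay to zero.

*Key words:* Sampling theory, Learning theory, Sampling inequalities, Christoffel function, Random matrices.
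*MSC:* 94A20, 68T05, 41A25, 60B20

## 1 Introduction

A learning method sees a function only on a finite sample $\omega=(x_1,\dots,x_N)$, while its error is measured on the whole domain $\Omega$. We study the following question.

$$\text{Given }\rho\text{, how large must }N\text{ be for the error on }\Omega\text{ to be of the order of the noise?}\tag{1}$$

Throughout, $\rho$ is a probability measure on $\Omega$ and the $x_i$ are independent with law $\rho$. Smoothness is measured in a separable Hilbert space $H\ne\{0\}$ of measurable real functions on $\Omega$ with
$$a_1:=\sup_{h\ne0}\|h\|_\infty/\|h\|_H<\infty .$$
The main example is $H^s([0,1]^d)$ with $s>d/2$. We write
$$\|h\|_\rho^2=\int_\Omega h^2\,d\rho,\qquad \|h\|_\omega^2=\frac1N\sum_{i=1}^Nh(x_i)^2 .$$
The hypotheses on the learning method are those of Hofinger and Pillichshammer [1].

**Assumption 1** *The data $f^\delta(x_i)$ and the approximation $f^\delta_\omega$ to $f$ satisfy, with $C_1,C_2$ independent of $\omega$,*
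$$\|f-f^\delta\|_\omega\le\delta,\qquad \|f-f_\omega^\delta\|_\omega^2\le C_1\delta^2,\qquad \|f-f^\delta_\omega\|_H\le C_2 .$$

**Remark 2** Tikhonov regularization and a greedy algorithm are shown to have these properties in [1, Section 4]. Under Assumption 1 the error $\|f-f_\omega^\delta\|_\rho$ is at most $\max(\sqrt{C_1},C_2)$ times
$$\mathcal E(\omega,\delta):=\sup\{\|h\|_\rho:\ \|h\|_H\le1,\ \|h\|_\omega\le\delta\}.$$
Conversely, zero data are admissible for both $h$ and $-h$ in this supremum. Hence no method has a worst-case error below $\mathcal E(\omega,\delta)$ on the unit ball of $H$, and (1) asks when $\mathcal E(\omega,\delta)=O(\delta)$.

The main theorem of [1] (Theorem 8 there) gives an expected squared error $O(\delta^2)$ for any density on the cube, provided $s\ge d$ and $N\ge\delta^{-4}$. Theorem 12 of [1] reaches $N\ge\delta^{-2}$ for smoothness $2d$ and densities bounded below.

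More can be said with other tools. For densities bounded above and below, the sampling inequalities of [2,3] show that about $\delta^{-d/s}\log(1/\delta)$ points suffice, and this is sharp, cf. [4]. For general $\rho$ one uses the regularized inverse Christoffel function
$$K_\delta(x)=\sup_{h\ne0}\frac{h(x)^2}{\|h\|_\rho^2+\delta^2\|h\|_H^2}\le\frac{a_1^2}{\delta^2}.$$
Matrix concentration, as in [5,6,7], gives confidence $1-e^{-t}$ when
$$N\gtrsim\|K_\delta\|_\infty\Big(t+\log\Big(1+\int K_\delta\,d\rho\Big)\Big).\tag{2}$$
This yields a squared error $O(\delta^2+N^{-1}\log N)$ for every $\rho$. For Sobolev balls on the cube, chaining estimates such as those in [8] can be used to remove the logarithm. In finite dimensions, moment conditions, small-ball conditions and Gaussian comparison give further sufficient conditions [9,10,11,12]. The sharp general results on sampling recovery concern a different situation, in which the sampling density may be chosen, see [13,14,15].

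These results do not say how many points an arbitrary given distribution needs. Our main result, Theorem 7, does. It gives a deterministic number $M_\kappa$ such that $C\kappa^{-4}(M_\kappa+t)$ points achieve a squared error $O(\delta^2/\kappa)$, while fewer than $\kappa M_\kappa$ points cannot guarantee less than $c\,\delta^2/\kappa$. No regularity of $\rho$ or $\Omega$ is assumed. The gap between the two bounds depends only on the tolerance $\kappa$, and contains no logarithm of $N$, of $\delta$ or of a dimension.

Section 2 proves a sampling inequality. Section 3 adds the converse and states the main theorem. Section 4 derives two-sided bounds in expectation, and Section 5 lists what remains open.

## 2 A Sampling Inequality for bounding the Generalization Error

We first describe what can prevent generalization. A function may escape the sample in two ways. It may live on a small set that is missed, and among $k$ candidates a set of measure $(\log k)/N$ can be small enough. It may also live where $K_\delta$ is much larger than $N$, since there its sampled values can be cancelled cheaply.

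**Definition 3** *Let $\delta>0$, $t\ge1$ and $0<\kappa\le1/16$. Functions $f_1,\dots,f_k\in H$, $k\geq 1$, orthonormal in $L_2(\rho)$, form a* hidden system at level $M$ *if there are sets $A_j$ with*
$$\rho(A_j)\le\frac{t+\log k}{M},\qquad \delta^2\|f_j\|_H^2+\int_{\{K_\delta\le M\}\setminus A_j}f_j^2\,d\rho\le\kappa\qquad(1\le j\le k).\tag{3}$$
*Let $M_\kappa=M_\kappa(\rho,\delta,t)$ be the supremum of all $M\ge4t$ at which a hidden system exists, and $M_\kappa=0$ if there is no such $M$.*

We begin with a finite-dimensional estimate. Its potential function is modelled on Lehner's formula [16], which Kathuria [17] has combined with spectral smoothing in discrepancy theory. Rank-one resolvent updates for random vectors appear in [9], and the iteration of the Golden–Thompson inequality is that of [18].

**Proposition 4** *Let $x\mapsto\xi_x\in\mathbb R^n$ be measurable, with $|\xi_x|^2\le m$, $m\ge1$, and $\int\xi_x\otimes\xi_x\,d\rho\preceq I$. Let $\alpha>0$ and let $Q$ be symmetric with $\|Q\|\le1$ and*
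$$\langle Qv,v\rangle\le\int_{\Omega\setminus A}\langle\xi_x,v\rangle^2d\rho\qquad\text{whenever }v\in\mathbb R^n,\ \rho(A)\le\alpha.\tag{4}$$
*Then for $0<\varepsilon\le1$ and $u>0$, with probability at least $1-e^{-u}$,*
$$\frac1N\sum_{i=1}^N\xi_{x_i}\otimes\xi_{x_i}\succeq\frac14Q-\Big(\varepsilon+\frac{2m}{\varepsilon N}+\frac{2(u+\log n)}{\varepsilon\alpha N}\Big)I .$$

PROOF. If $\alpha\ge1$, then $Q\preceq0$ and there is nothing to prove. Let $\alpha<1$, $\theta=\varepsilon\alpha/2$ and $r_0=\sqrt\varepsilon$. For $B\succeq0$ and symmetric $Y$ define
$$\gamma_x(B)=\frac1\varepsilon\min_{r\ge r_0}\big\{m\langle(B+rI)^{-1}\xi_x,\xi_x\rangle+r\big\},\qquad \Gamma(B)=\int\gamma_x(B)\,\xi_x\otimes\xi_x\,d\rho,$$
$$\Psi(Y)=\min_{B\succeq0}\operatorname{tr}\exp\big(\theta(B+\Gamma(B)-Y)\big).$$
The last minimum exists by continuity and coercivity. Clearly $\Psi(Y)\ge e^{-\theta\lambda_{\min}(Y)}$. Taking $B=0$ and $r=m$ gives $\Psi(0)\le ne^{2\theta m/\varepsilon}$. We shall prove
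$$\int\Psi\big(Y+\xi_y\otimes\xi_y-Q/4\big)\,d\rho(y)\le e^{\theta\varepsilon}\Psi(Y).\tag{5}$$
The proposition follows by applying (5) $N$ times and then Markov's inequality.

*Optimality conditions.* The minimizer $r(x)$ in $\gamma_x(B)$ is unique. Put $v_x=\sqrt m\,(B+r(x)I)^{-1}\xi_x$. Differentiation in $r$ shows that $|v_x|\le1$, with equality on
$$\mathcal B=\{x:r(x)>r_0\}.$$
By the envelope theorem $\gamma_x$ has gradient $-\varepsilon^{-1}v_x\otimes v_x$. This holds on the open set $B\succ-r_0I$, and the bound on $v_x$ allows differentiation under the integral.

Now let $B$ be optimal for $\Psi(Y)$, and put
$$X=\Psi(Y)^{-1}e^{\theta(B+\Gamma(B)-Y)},\qquad w(x)=\langle X\xi_x,\xi_x\rangle .$$
Thus $\operatorname{tr}X=1$. The first-order conditions on the semidefinite cone are
$$X_0:=X-\frac1\varepsilon\int w(x)\,v_x\otimes v_x\,d\rho\succeq0,\qquad X_0B=0.\tag{6}$$
Taking the trace gives $\int_{\mathcal B}w\,d\rho\le\varepsilon$. For $y\notin\mathcal B$ we have $\sqrt m\,\xi_y=(B+r_0I)v_y$, and hence
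$$\langle(B+r_0I)^{-1}\xi_y,\xi_y\rangle\le1,\qquad \langle X_0\xi_y,\xi_y\rangle=\frac{r_0^2}m\langle X_0v_y,v_y\rangle\le\varepsilon .\tag{7}$$
Since $X_0\preceq X$, condition (4) with $A=\emptyset$ now gives $\operatorname{tr}(QX_0)\le\int\langle X_0\xi_y,\xi_y\rangle\, d\rho\le2\varepsilon$.

*Adding one point.* Let $B_y=B+\xi_y\otimes\xi_y$. Keep $r=r(x)$ in $\gamma_x(B_y)$. The Sherman–Morrison formula and (7) give $\gamma_x(B_y)\le\gamma_x(B)-g(x,y)$, where
$$g(x,y)=\frac1{2\varepsilon}\,\mathbf 1_{y\notin\mathcal B}\,\min\{\langle v_x,\xi_y\rangle^2,\,1/\alpha\}.$$
So $\Gamma(B_y)\preceq\Gamma(B)-\Delta_y$, with $\Delta_y=\int g(x,y)\,\xi_x\otimes\xi_x\,d\rho(x)$ and $0\preceq\theta\Delta_y\preceq I/4$.

Because $|v_x|\le1$, the set $\{y:\langle v_x,\xi_y\rangle^2>1/\alpha\}$ has measure at most $\alpha$. By (4),
$$\int\min\{\langle v_x,\xi_y\rangle^2,1/\alpha\}\,d\rho(y)\ge\langle Qv_x,v_x\rangle .$$
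We multiply by $w(x)/(2\varepsilon)$, integrate in $x$, and subtract the contribution of $y\in\mathcal B$. By (6),
$$\int\operatorname{tr}(X\Delta_y)\,d\rho(y)\ge\frac12\Big(\operatorname{tr}Q(X-X_0)-\int_{\mathcal B}w\,d\rho\Big)\ge\frac12\big(\operatorname{tr}(QX)-3\varepsilon\big).\tag{8}$$

The matrix $Z_y=\theta(Q/4-\Delta_y)$ has norm at most one, so
$$e^{Z_y}\preceq I+Z_y+Z_y^2\preceq I+\theta\Big(\frac Q4-\frac{\Delta_y}2+\frac\varepsilon{16}I\Big).$$
Use $B_y$ as a competitor in the integrand of (5). By monotonicity of the trace exponential and the Golden–Thompson inequality, the integrand is at most $\Psi(Y)\operatorname{tr}(Xe^{Z_y})$. By (8) its integral is at most $(1+\theta\varepsilon)\Psi(Y)$. □

Proposition 4 uses one size $\alpha$ of exceptional sets and pays for the logarithm of the full dimension. Definition 3 has a different size for each $k$. We therefore cut $\Omega$ and $H$ into matching layers, apply Proposition 4 to windows of consecutive layers, and average over the windows. The averaging is a discrete form of IMS localization [19].

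From now on $H$ carries the inner product
$$\langle f,g\rangle=\int fg\,d\rho+\delta^2\langle f,g\rangle_H,$$
with norm $\|\cdot\|$. Projections and traces refer to it. If $\phi_x$ represents evaluation at $x$, then $\|\phi_x\|^2=K_\delta(x)$. Define $\Lambda$ by $\langle\Lambda f,f\rangle=\delta^2\|f\|_H^2$, so that $\Lambda+\int\phi_x\otimes\phi_x\,d\rho=I$.

**Proposition 5** *There is an absolute constant $C$ with the following property. Suppose that there is no hidden system at level $M\ge4t$, and that $N\ge C\kappa^{-4}M$. Then with probability at least $1-e^{-t}$,*
$$\|h\|_\rho^2\le\frac{64}\kappa\big(\|h\|_\omega^2+\delta^2\|h\|_H^2\big)\qquad\text{for all }h\in H.\tag{9}$$

PROOF. Put $\psi_x=\mathbf 1_{K_\delta(x)\le M}\,\phi_x$, $T=\int\psi_x\otimes\psi_x\,d\rho$ and $S=\Lambda+T\preceq I$.

*Step 1: the hypothesis.* Fix $k\ge1$. A maximal $L_2(\rho)$-orthonormal family whose members satisfy (3) with this $k$ has fewer than $k$ members. Let $f$ be $L_2(\rho)$-orthogonal to it, and let $\rho(A)\le(t+\log k)/M$. Then $\langle Sf,f\rangle-\int_A\langle\psi_x,f\rangle^2d\rho$ is at least $\kappa\|f\|_\rho^2$. It is also at least $\delta^2\|f\|_H^2$. Hence there is a subspace $W_k$ of dimension less than $k$ with
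$$\int_A\langle\psi_x,f\rangle^2d\rho\le\langle Sf,f\rangle-\frac\kappa2\|f\|^2\qquad\text{if }f\perp W_k,\ \ \rho(A)\le\frac{t+\log k}M.\tag{10}$$

*Step 2: layers.* Let $L=\lceil8/\kappa\rceil$ and $\varepsilon=\kappa/400$. For $j\ge0$ set
$$\ell_j=C_0L^2t\,2^{j/L},\qquad k_j=\lceil e^{\ell_j}\rceil,\qquad\vartheta_j=e^{-\ell_j/(8L)},\qquad\sigma_j=\varepsilon2^{-j}.$$
The number $u=\ell_j/L$ satisfies $u\ge C_0(L+j/2)$ and $\sqrt{\ell_j\vartheta_j}\le ue^{-u/16}$. Also $\varepsilon\ge1/(50L)$. We can therefore fix an absolute $C_0\ge1$ such that
$$\sqrt{\ell_j\vartheta_j}\le\sigma_j/8\qquad(j\ge0).\tag{11}$$
In particular $\vartheta_j\le\min(\sigma_j,2^{-j-3})$ and $\sum_j\vartheta_j\le\varepsilon^2/16$. We choose $C$ so that $N\ge44C_0L^2M/\varepsilon^2$.

We construct increasing subspaces $V_j$ with projections $P_j$, disjoint sets $F_j$, and operators $T_j=\int_{F_j}\psi_x\otimes\psi_x\,d\rho$. For $j\le L$ let $V_j=\{0\}$ and $F_j=\emptyset$. Fix a sequence $(g_j)_{j>L}$ with dense span in $H$. For $j>L$ let $V_j$ be spanned by

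- $V_{j-1}$, $SV_{j-1}$, $W_{k_j}$ and $g_j$;
- for each $i<j$, the first $k_j$ eigenvectors of $T_i$, ordered by decreasing eigenvalue (the whole range of $T_i$, if its rank is smaller).

Then put
$$F_j=\Big\{x\notin\bigcup_{i<j}F_i:\ \|P_j\psi_x\|^2>\vartheta_jM\Big\}.$$
As $P_j\to I$ strongly and $\vartheta_j\to0$, the $F_j$ partition $\{\psi_x\ne0\}$.

We have $\dim V_j\le2\dim V_{j-1}+(j+1)k_j$ and $\int\|P_j\psi_x\|^2d\rho\le\dim V_j$. Consequently
$$\dim V_j\le2^{j+3}e^{\ell_j}\le e^{\ell_j}/\vartheta_j,\qquad\operatorname{tr}T_j\le M\rho(F_j)\le e^{\ell_j}/\vartheta_j^2.\tag{12}$$
For $i>j$, the compression of $T_j$ to $V_i^\perp$ has norm at most $\operatorname{tr}T_j/k_i$. Its squared Hilbert–Schmidt norm is thus at most $(\operatorname{tr}T_j)^2/k_i$. Since $e^{\ell_j-\ell_{j+1}}\le\vartheta_j^4$ and $\ell_{j+2L}=4\ell_j$, we obtain
$$\|(I-P_{j+1})T_j(I-P_{j+1})\|\le\vartheta_j^2,\qquad\|(I-P_{j+2L})T_j(I-P_{j+2L})\|_{HS}\le e^{-t/2}\vartheta_j.\tag{13}$$

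*Step 3: the far layers.* For $x\in F_j$ let $\xi_x=P_{j+2L}\psi_x$ and $\eta_x=\psi_x-\xi_x$. Let both vanish where $\psi_x=0$. By (13),
$$\Big\|\int\eta_x\otimes\eta_x\,d\rho\Big\|_{HS}\le e^{-t/2}\varepsilon^2/16 .$$
By the triangle inequality in $L_2(\rho)$, the operator $\widetilde T=\int\xi_x\otimes\xi_x\,d\rho$ satisfies $\|\widetilde T-T\|\le\varepsilon$.

The Gram matrix of $\eta_{x_1},\dots,\eta_{x_N}$ has diagonal entries at most $M\le\varepsilon N/2$. The expected sum of its squared off-diagonal entries is at most $N^2e^{-t}\varepsilon^4/256$. By Markov's inequality, with probability at least $1-e^{-t}/2$,
$$\frac1N\sum_i\eta_{x_i}\otimes\eta_{x_i}\preceq\varepsilon I.\tag{14}$$

*Step 4: one window.* For integers $a\ge0$ put
$$\Omega_a=F_{a+1}\cup\dots\cup F_{a+L},\qquad\widetilde T_a=\int_{\Omega_a}\xi_x\otimes\xi_x\,d\rho,\qquad\alpha_a=\frac{\ell_a}{2C_0L^2M},$$
$$\Pi_a=P_{a+L+1}-P_a,\qquad U_a=\Pi_a\big(S-\tfrac\kappa2I\big)\Pi_a .$$
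Inequality (10) applies to the range of $\Pi_a$ and to sets of measure at most $\alpha_a$. Indeed, for $a\le L$ we have $\alpha_a\le t/M$ and take $k=1$, and for $a>L$ we take $k=k_a$. In particular $0\preceq U_a\preceq\Pi_a$.

Let $\|f\|=1$ and let $A\subset\Omega_a$ with $\rho(A)\le\alpha_a$. For $x\in F_j$, $a<j\le a+L$,
$$\langle\xi_x,f\rangle=\langle\psi_x,P_af\rangle+\langle\psi_x,\Pi_af\rangle+\langle\psi_x,(P_{j+2L}-P_{a+L+1})f\rangle .$$
We bound the squared $L_2(A,\rho)$-norms of the three terms. On $\Omega_a$ we have $\|P_a\psi_x\|^2\le\vartheta_aM$, so the first is at most $\ell_a\vartheta_a$. The second is at most $\langle U_af,f\rangle$ by (10). The third is at most $L\vartheta_a^2\le\ell_a\vartheta_a$ by (13). With (11) this gives
$$\int_A\langle\xi_x,f\rangle^2d\rho\le\langle U_af,f\rangle+\sigma_a.\tag{15}$$

The vectors $\xi_x$, $x\in\Omega_a$, lie in $V_{a+3L}$. The operators
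$$Q_a=\widetilde T_a-U_a-\sigma_aP_{a+3L},\qquad R_a=\widetilde T_a+(P_{a+3L}-P_a)+\sigma_aP_{a+3L}$$
act on this space and vanish on its complement. On $V_{a+3L}$ the operator $R_a$ is positive definite, and $-R_a\preceq Q_a\preceq\widetilde T_a\preceq R_a$. For $x\in\Omega_a$,
$$\|R_a^{-1/2}\xi_x\|^2\le\|\xi_x\|^2+\|P_a\psi_x\|^2/\sigma_a\le2M .$$
By (15), Proposition 4 applies to $\mathbf 1_{\Omega_a}(x)R_a^{-1/2}\xi_x$ and $R_a^{-1/2}Q_aR_a^{-1/2}$, with $m=2M$, $\alpha=\alpha_a$ and $u=\ell_a$. By (12) we have $\log n\le9\ell_a$. The error term is therefore at most $\varepsilon+(4+40C_0L^2)M/(\varepsilon N)\le2\varepsilon$. Thus
$$\frac1N\sum_{i:\,x_i\in\Omega_a}\xi_{x_i}\otimes\xi_{x_i}\succeq\frac14Q_a-2\varepsilon R_a\qquad\text{for all }a\ge0,\tag{16}$$
except with probability at most $\sum_ae^{-\ell_a}\le e^{-t}\sum_a\vartheta_a\le e^{-t}/2$.

*Step 5: averaging.* The sums below converge as quadratic forms. Each $F_j$, $j>L$, belongs to exactly $L$ windows. Hence
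$$\frac1L\sum_a\widetilde T_a=\widetilde T,\qquad\frac1L\sum_aR_a\preceq\widetilde T+(3+\varepsilon)I\preceq5I .$$
Let $D_j=P_j-P_{j-1}$ for $j>L$. Since $SV_{j-1}\subset V_j$, we have $D_iSD_j=0$ for $|i-j|\ge2$. Each $D_j$ is contained in $L+1$ of the $\Pi_a$, and each pair $D_j,D_{j+1}$ in $L$ of them. Therefore
$$\sum_a\Pi_a=(L+1)I,\qquad\sum_a\Pi_aS\Pi_a=LS+\sum_jD_jSD_j\preceq LS+I .$$
It follows that
$$\frac1L\sum_aQ_a\succeq T-S+\Big(\frac\kappa2-\frac1L-2\varepsilon\Big)I\succeq\frac\kappa4I-\Lambda .$$
Finally $h(x)^2\ge\langle\psi_x,h\rangle^2\ge\frac12\langle\xi_x,h\rangle^2-\langle\eta_x,h\rangle^2$. Summing (16) over $a$, dividing by $L$ and using (14), we arrive at
$$\|h\|_\omega^2\ge\Big(\frac\kappa{32}-6\varepsilon\Big)\|h\|^2-\frac{\delta^2}8\|h\|_H^2 .$$
As $\kappa/32-6\varepsilon\ge\kappa/64$, this proves (9). □

## 3 Bounding the Generalization Error from Above and Below

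We next show that every hidden system forces a large error. The sets $A_j$ may overlap arbitrarily, so the coupon collector argument does not apply directly. Where they overlap heavily we count dimensions instead.

**Proposition 6** *Let $\kappa\le1/2000$, and suppose that there is a hidden system at level $M\ge4t$. If $N\le\kappa M$, then $\mathcal E(\omega,\delta)^2\ge\delta^2/(4000\kappa)$ with probability greater than $e^{-t}$.*

PROOF. Let $G=\{K_\delta\le M\}$ and $\alpha=(t+\log k)/M$. For $f\in H$ put
$$c_if=\mathbf 1_{x_i\notin G}\,\frac{f(x_i)}{K_\delta(x_i)}\,\phi_{x_i},\qquad\mathcal Cf=\sum_ic_if,\qquad\mathcal C_if=\mathcal Cf-c_if .$$
Then $h=f-\mathcal Cf$ has the sampled values
$$h(x_i)=\mathbf 1_G(x_i)f(x_i)-(\mathcal C_if)(x_i).\tag{17}$$
For a deterministic set $E$, chosen below, define the quadratic form
$$q(f)=\delta^2\|f\|_H^2+\|\mathcal Cf\|^2+\frac1N\sum_i\Big(\mathbf 1_{G\setminus E}(x_i)f(x_i)^2+(\mathcal C_if)(x_i)^2\Big).$$
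Let $J$ be the set of $j$ for which $A_j\setminus E$ contains no sample point, and let $N_E$ be the number of $i$ with $x_i\in E$.

*It suffices that*
$$J\ne\emptyset,\qquad N_E\le|J|/2,\qquad\sum_{j\in J}q(f_j)\le240\kappa|J|.\tag{18}$$
In this event, the functions in $\operatorname{span}\{f_j:j\in J\}$ that vanish at the sample points in $E$ form a space of dimension at least $|J|/2$. The trace of $q$ on this space, relative to $\|\cdot\|_\rho$, is at most $240\kappa|J|$. So it contains an $f$ with $\|f\|_\rho=1$ and $q(f)\le480\kappa\le1/4$. By (17), the function $h=f-\mathcal Cf$ satisfies
$$\|h\|_\rho\ge1/2,\qquad\delta^2\|h\|_H^2+\|h\|_\omega^2\le2q(f)\le960\kappa .$$
Testing $\mathcal E$ with $\delta h/\sqrt{960\kappa}$ gives the claimed error.

*The size of $q$.* Suppose that $\rho(A_j\setminus E)\le3/4$. Conditionally on $j\in J$, the points are independent, avoid $A_j\setminus E$, and have a common law bounded by $4\rho$. Under this law,
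$$\mathbb E\|c_if_j\|^2\le4/M,\qquad\|\mathbb E\,c_if_j\|\le4/M .$$
The second bound follows by pairing with a unit vector and using the Cauchy–Schwarz inequality in $L_2(\rho)$. Hence $\mathbb E\|\mathcal Cf_j\|^2$ and $\mathbb E\|\mathcal C_if_j\|^2$ are at most $4\kappa+16\kappa^2\le5\kappa$. As $\mathcal C_if_j$ is independent of $x_i$, also $\mathbb E(\mathcal C_if_j)(x_i)^2\le20\kappa$. Together with (3),
$$\mathbb E[q(f_j)\mid j\in J]\le30\kappa.\tag{19}$$

*The probability of (18).* We use $1-p\ge e^{-2p}$ for $0\le p\le3/4$, and distinguish three cases.

If $k\ge2N$, take $E=\Omega$. Then $J$ contains all indices, and by (19) the event (18) has probability at least $7/8$.

If $\log k\le t$, keep only $f_1$ and take $E=\emptyset$. Here $\alpha\le2t/M\le1/2$. So (18) has probability at least $\frac78e^{-2N\alpha}\ge\frac78e^{-4\kappa t}>e^{-t}$.

In the remaining case $e^t<k<2N\le M$. Then $\alpha\le2(\log M)/M<3/4$ and $N\alpha\le2\kappa\log k$. Take $E=\{\sum_j\mathbf 1_{A_j}>\sqrt k\}$. We have
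$$\mu:=\mathbb E|J|\ge k^{1-4\kappa},\qquad\mathbb EN_E\le N\alpha\sqrt k .$$
Deleting $x_i$ changes $|J|$ by at most $\nu(x_i)$, where $\nu=\sum_j\mathbf 1_{A_j\setminus E}\le\sqrt k$. The Efron–Stein inequality [20, Theorem 3.1] gives $\operatorname{Var}|J|\le N\int\nu^2d\rho\le N\alpha k^{3/2}$. So each of the events $|J|<\mu/2$ and $N_E>\mu/4$ has probability at most $4N\alpha k^{-1/4}\le12\kappa$. By (19), $\sum_{j\in J}q(f_j)>120\kappa\mu$ has probability at most $1/4$. Thus (18) has probability greater than $1/2$. □

Together the two propositions answer (1).

**Theorem 7** *There is an absolute constant $C$ such that the following holds for all $\Omega$, $H$, $\rho$ and all $\delta>0$, $t\ge1$, $0<\kappa\le1/16$.*

*(a) If $N\ge C\kappa^{-4}(M_\kappa+t)$, then with probability at least $1-e^{-t}$ we have $\mathcal E(\omega,\delta)^2\le128\,\delta^2/\kappa$, and all $f$ and $f_\omega^\delta$ that obey Assumption 1 satisfy*
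$$\|f-f_\omega^\delta\|_\rho^2\le64\,(C_1+C_2^2)\,\frac{\delta^2}\kappa .$$

*(b) If $\kappa\le1/2000$ and $N<\kappa M_\kappa$, then with probability greater than $e^{-t}$,*
$$\mathcal E(\omega,\delta)^2\ge\frac1{4000}\,\frac{\delta^2}\kappa .$$

PROOF. For (a), apply Proposition 5 with $M=\max(2M_\kappa,4t)$. For (b), apply Proposition 6 to a hidden system at a level $M>N/\kappa$. □

**Corollary 8** *Consider any family of problems $(\Omega,H,\rho,\delta,t)$, each given with a number $n\ge t$. The following are equivalent.*

*(i) There is $B\ge1$ such that, throughout the family, $N\ge Bn$ implies $\mathbb P[\mathcal E(\omega,\delta)^2\le B\delta^2]\ge1-e^{-t}$.*

*(ii) There is $\kappa\in(0,1/16]$ such that $M_\kappa/n$ is bounded on the family.*

PROOF. Part (a) shows that (ii) implies (i). If (i) holds and $\kappa<1/(4000B)$, then (b) forces $\kappa M_\kappa\le\lceil Bn\rceil$. □

For applications we need bounds on $M_\kappa$. Let $a_k$ be the Gelfand numbers of $H$ in the uniform norm,
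$$a_k=\inf_{\operatorname{codim}U<k}\ \sup_{h\in U,\ \|h\|_H\le1}\|h\|_\infty,$$
where $U$ runs over closed subspaces. Put $b_n=\max_{1\le k\le n}a_k^2(1+\log k)$.

**Lemma 9** *(a) If $m>0$ and $\int K_\delta\,e^{-m/K_\delta}\,d\rho\le e^{-t}$, then $M_{1/16}\le12m$.*

*(b) If $n\ge a_1^2/\delta^2$ is an integer, then $M_{1/16}\le16\,t\,b_n/\delta^2$.*

PROOF. Let $f_1,\dots,f_k$ be hidden at level $M$, with $\kappa=1/16$. An orthogonal $k\times k$ matrix transforms them into functions that are also orthogonal in $H$. Their squared norms are $1+\lambda_j$, with $\lambda_j\ge0$ and $\sum\lambda_j\le k/16$. Hence every operator $0\preceq Z\preceq I$ satisfies
$$\sum_j\langle Zf_j,f_j\rangle\le\operatorname{tr}Z+k/16.\tag{20}$$

(a) We may assume $M\ge4m$. Put $\tau=4m/(t+\log k)\le M$ and $F=\{K_\delta>\tau\}$. Then $\int_FK_\delta\,d\rho\le e^{m/\tau-t}\le k/2$. By (20) with $Z=\int_F\phi_x\otimes\phi_x\,d\rho$, some $f_j$ has $\int_Ff_j^2\,d\rho\le9/16$. Outside $F$ we have $f_j^2\le\frac{17}{16}\tau$. So (3) gives
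$$1\le\frac9{16}+\frac1{16}+\frac{17}{16}\cdot\frac{4m}M,$$
and $M\le12m$.

(b) We may assume $M\ge a_1^2/\delta^2$, so that $K_\delta\le M$ everywhere. Taking $Z=I-\Lambda$ in (20) gives $15k/16\le a_1^2/\delta^2$. Hence $k':=\lceil k/16\rceil\le n$.

Let $a>a_{k'}$. Choose $U$ of codimension less than $k'$ on which $\|h\|_\infty\le a\|h\|_H$, and let $P$ project onto $U^\perp$. By (20), some $f_j$ has $\|Pf_j\|^2\le1/8$. Also $\|f_j-Pf_j\|_\infty\le\sqrt{17/16}\,a/\delta$. The triangle inequality in $L_2(A_j,\rho)$ gives
$$\sqrt{15/16}\le\sqrt{1/8}+\sqrt{17\rho(A_j)/16}\;a/\delta .$$
Thus $\rho(A_j)\ge\delta^2/(4a^2)$. Letting $a\downarrow a_{k'}$ we get $M\le4a_{k'}^2(t+\log(16k'))/\delta^2\le16\,t\,b_n/\delta^2$. □

**Remark 10 (Discussion)** The constants in Theorem 7 depend neither on the dimension nor on the smoothness or the distribution. Lemma 9(a) already improves (2), because large values of $K_\delta$ count only according to their measure.

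Even this integral condition is not necessary. In $H^s([0,1]^d)$ let $\rho$ have two fixed atoms, one of mass $\delta^2$. At that atom $K_\delta$ is of order $\delta^{-2}$, so for a large fixed $t$ both conditions ask for at least of order $\delta^{-2}$ points. Yet $\mathcal E(\omega,\delta)^2\le(2+a_1^2)\delta^2$ as soon as half of the sample falls on the other atom, and $O(t)$ points achieve this.

## 4 Two Situations with an Explicit Rate

We return to the expected error, which is the quantity bounded in [1]. Let $C_*\ge1$ be such that Theorem 7(a) with $\kappa=1/16$ applies whenever $N\ge C_*(M_{1/16}+t)$.

For lower bounds we use a standard fact. Suppose that, among some disjoint sets, the expected number missed by the sample is $\mu$. The events of missing them are pairwise negatively correlated, so the second moment method gives
$$\mathbb P[\text{some set is missed}]\ge\mu/(1+\mu).\tag{21}$$

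### Unknown Distributions

**Theorem 11** *There are absolute constants $c,C>0$ such that, for every $H$, all $N\ge2$ and $0<\delta\le a_1$,*
$$c\Big(\delta^2+\max_{2\le k\le N}\frac{a_k^2(1+\log k)}N\Big)\le\sup_\rho\mathbb E\big[\mathcal E(\omega,\delta)^2\big]\le C\Big(\delta^2+\max_{1\le k\le N}\frac{a_k^2(1+\log k)}N\Big).$$

PROOF. For $t\ge1$ let $\delta_t^2=\delta^2+32C_*t\,b_N/N$. Lemma 9(b) with $n=N$ gives $M_{1/16}(\rho,\delta_t,t)\le N/(2C_*)$. If $t\le N/(2C_*)$, Theorem 7 shows that
$$\mathcal E(\omega,\delta)^2\le\mathcal E(\omega,\delta_t)^2\le2048\,\delta_t^2$$
with probability at least $1-e^{-t}$. For larger $t$ this holds surely, since $\mathcal E\le a_1$. Integration over $t$ proves the upper bound.

Point masses give the lower bound $\delta^2$. Now let $2\le k\le N$ with $a_k>0$. Choose points $z_1,\dots,z_k$ for which the Gram determinant of the evaluation functionals on $(H,\|\cdot\|_H)$ is at least a quarter of its supremum, which is positive. Then the functional at $z_j$ has distance at least $a_k/2$ from the span of the others, since otherwise replacing $z_j$ would multiply the determinant by more than four. So there is $h_j$ with $\|h_j\|_H=1$ and $h_j(z_j)\ge a_k/2$ that vanishes at the other $z_i$.

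Let $r=\lfloor\sqrt k\rfloor<k$ and $p=(1+\log r)/(8N)$, so that $rp\le1/2$. Give mass $p$ to each of $z_1,\dots,z_r$, and the rest to $z_k$. Since $r(1-p)^N\ge3/4$, by (21) one of the first $r$ points is missed with probability at least $3/7$. In that event $\mathcal E^2\ge pa_k^2/4$. □

The term $k=1$ cannot be added to the lower bound, as the space of constant functions shows.

**Remark 12** Let $H=H^s([0,1]^d)$ with $s>d/2$. Its unit ball is bounded in a Hölder space [21], so the subspaces of functions vanishing on grids show that $a_k$ decays like a power of $k$. Hence
$$\mathbb E\big[\|f-f_\omega^\delta\|_\rho^2\big]=O(\delta^2+1/N)$$
uniformly in $\rho$. Thus $N\ge\delta^{-2}$ and $s>d/2$ replace $N\ge\delta^{-4}$ and $s\ge d$ in [1, Theorem 8]. This is sharp even among smooth positive densities. If the density equals $1/N$ on one half of the cube, a fixed bump in that half is missed with probability at least $1/2$.

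On $H^s(\mathbb R^d)$, translates tend weakly to zero, so $a_k=a_1$ for all $k$. There the exact order is $\delta^2+N^{-1}\log N$.

### Densities that Decay to Zero

Improved estimates for vanishing densities were left as a task in [1, Section 5]. Let $H=H^s([0,1]^d)$ with $s>d/2$. Assume that $\rho$ is *doubling*, in the sense that for some $\zeta>0$ each of the $2^d$ children of a dyadic cube $Q$ has mass at least $\zeta\rho(Q)$.

Put $w(Q)=\rho(Q)|Q|^{2s/d-1}$. Let $\mathcal Q_\lambda$ be the finite partition into maximal dyadic cubes with $w(Q)\le\lambda^2$, and define
$$\lambda_N=\sup\Big\{\lambda>0:\ \sum_{Q\in\mathcal Q_\lambda}(1-\rho(Q))^N\ge1/e\Big\}\in(0,1].$$

**Theorem 13** *For all $N\ge1$ and $0<\delta\le1$, with constants depending only on $d$, $s$ and $\zeta$,*
$$\mathbb E\big[\mathcal E(\omega,\delta)^2\big]\asymp\delta^2+\lambda_N^2 .$$

PROOF. Passing to a child multiplies $w$ by at least $\zeta_1=\zeta2^{d-2s}$, and multiplies $\rho$ by at most $1-\zeta$. In particular $w(Q)\ge\zeta_1\lambda^2$ for $Q\in\mathcal Q_\lambda$ and $\lambda<1$.

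*Lower bound.* Constant functions give $c\delta^2$. If $\lambda$ belongs to the set defining $\lambda_N$, then by (21) some $Q\in\mathcal Q_\lambda$ is missed with probability at least $1/4$. Take a rescaled bump $\varphi$, supported inside $Q$ and equal to one on a grandchild. It satisfies $\|\varphi\|_H^2\le C|Q|^{1-2s/d}$ and $\|\varphi\|_\rho^2\ge\zeta^2\rho(Q)$. So $\mathcal E^2\ge c\lambda^2$ in that event.

*Upper bound.* Let $Q$ be dyadic and $h\in H$. By the Bramble–Hilbert lemma [22] and the Sobolev embedding, some polynomial $p$ of degree less than $s$ satisfies
$$\sup_Q|h-p|^2\le C|Q|^{2s/d-1}\|h\|_H^2 .$$
By Markov's inequality for polynomials, $|p|\ge\frac12\sup_Q|p|$ on a dyadic cube a bounded number of generations below $Q$. So $\sup_Qp^2\le C\rho(Q)^{-1}\int_Qp^2\,d\rho$. Consequently, for some $C_3\ge1$ and every $\lambda>0$,
$$K_\lambda\le C_3/\rho(Q)\quad\text{on each }Q\in\mathcal Q_\lambda.\tag{22}$$

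Take $\lambda=2\lambda_N$. We may assume $\lambda<1$, since $\mathcal E\le a_1$. The cubes of $\mathcal Q_\lambda$ then have mass at most $1-\zeta$, and so
$$\sum_{Q\in\mathcal Q_\lambda}e^{-N\rho(Q)/\zeta}\le\sum_{Q\in\mathcal Q_\lambda}(1-\rho(Q))^N\le1/e .$$
Let $1\le B<1/\lambda$. Each $Q'\in\mathcal Q_{B\lambda}$ contains some $Q\in\mathcal Q_\lambda$. If $Q$ lies $g$ generations below $Q'$, then $\zeta_1^{g+1}B^2\le1$. Hence $\rho(Q')\ge cB^\gamma\rho(Q)$ for some $c,\gamma>0$.

Put $m=N/(24C_*)$. By (22) and $\sum z_i^r\le(\sum z_i)^r$ for $r\ge1$, there are $c_1,B_0>0$ such that for $B\ge B_0$,
$$\int K_{B\lambda}\,e^{-m/K_{B\lambda}}\,d\rho\le C_3\sum_{Q'\in\mathcal Q_{B\lambda}}e^{-m\rho(Q')/C_3}\le C_3e^{-2c_1B^\gamma}\le e^{-t},\qquad t:=c_1B^\gamma\ge1 .$$
The second expression is at least $e^{-m}$, so $t\le m$. Lemma 9(a) and Theorem 7(a) therefore apply at noise level $B\lambda$. Since $\mathcal E(\omega,\delta)\le\max(1,\delta/(B\lambda))\,\mathcal E(\omega,B\lambda)$, they give
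$$\mathbb P\big[\mathcal E(\omega,\delta)^2>2048(\delta^2+B^2\lambda^2)\big]\le e^{-c_1B^\gamma}.$$
For $B\ge1/\lambda$ we have $\mathcal E^2\le a_1^2B^2\lambda^2$ surely. Integration over $B$ completes the proof. □

**Corollary 14** *Let $\rho$ have a density comparable to $\operatorname{dist}(x,\Sigma)^\beta$, $\beta>0$. Then for $N\ge2$ and $0<\delta\le1$,*
$$\mathbb E\big[\mathcal E(\omega,\delta)^2\big]\asymp\delta^2+\begin{cases}N^{-\frac{2s+\beta}{d+\beta}}&\text{if }\Sigma\text{ is one point of the cube},\\[2pt] (N/\log N)^{-\frac{2s+\beta}{d+\beta}}&\text{if }\Sigma\text{ is its boundary and }d\ge2.\end{cases}$$

PROOF. With $u(Q)=|Q|^{1/d}+\operatorname{dist}(Q,\Sigma)$ we have $\rho(Q)\asymp|Q|\,u(Q)^\beta$, so $\rho$ is doubling. Write $\lambda^2=r^{2s+\beta}$ with $r<1$. The cubes of $\mathcal Q_\lambda$ satisfy $u(Q)\gtrsim r$ and
$$|Q|^{1/d}\asymp r\,(u(Q)/r)^{-\beta/(2s)},\qquad\rho(Q)\asymp r^{d+\beta}(u(Q)/r)^{\beta(1-d/(2s))}.$$
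For a point, some cube has $u(Q)\asymp r$, and the number of cubes with $u(Q)\le Rr$ is bounded by a polynomial in $R$. The threshold defining $\lambda_N$ is therefore $Nr^{d+\beta}\asymp1$.

For the boundary, at least $cr^{1-d}$ cubes have $u(Q)\asymp r$, and there are $O(r^{-d-\beta})$ cubes in all. The threshold is then $Nr^{d+\beta}\asymp\log(1/r)$. □

## 5 Outlook

The two sample sizes in Theorem 7 differ by a factor of order $\kappa^{-5}$, and we have not optimized this exponent. For question (1) the tolerance $\kappa$ is fixed, so the factor is a constant. It does matter when the error is much larger than the noise. In that range, which includes exact data, Theorems 11 and 13 still give the order of the error. For an arbitrary single distribution we do not know it.

All results concern independent points and noise that is constrained only in the norm $\|\cdot\|_\omega$. They do not replace the discrepancy bound of [1] for a prescribed point set. Independent centred noise can be averaged out, and the lower bounds make no claim about that model.

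## References

[1] A. Hofinger, F. Pillichshammer, Learning a function from noisy samples at a finite sparse set of points, J. Approx. Theory 161 (2009) 448–463.

[2] F. J. Narcowich, J. D. Ward, H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, Math. Comp. 74 (2005) 743–763.

[3] H. Wendland, C. Rieger, Approximate interpolation with applications to selecting smoothing parameters, Numer. Math. 101 (2005) 729–748.

[4] D. Krieg, M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, arXiv:2009.11275.

[5] M. Rudelson, Random vectors in the isotropic position, J. Funct. Anal. 164 (1999) 60–72.

[6] A. Cohen, M. A. Davenport, D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013) 819–834.

[7] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (21) (2017) 1–38.

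[8] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, Subspaces and orthogonal decompositions generated by bounded orthogonal systems, Positivity 11 (2007) 269–283.

[9] N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, Ann. Probab. 41 (2013) 3081–3111.

[10] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, Int. Math. Res. Not. (2015) 12991–13008.

[11] R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016) 1175–1194.

[12] J. A. Tropp, Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix, arXiv:2501.16578.

[13] M. Moeller, T. Ullrich, $L_2$-norm sampling discretization and recovery of functions from RKHS with finite trace, arXiv:2009.11940.

[14] M. Sonnleitner, M. Ullrich, On the power of iid information for linear approximation, arXiv:2310.12740.

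[15] D. Krieg, M. Ullrich, Approximation of functions: Optimal sampling and complexity, arXiv:2602.02066.

[16] F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999) 453–486.

[17] T. Kathuria, A walk from free probability to matrix discrepancy I: Matrix Spencer, arXiv:2609.18914.

[18] R. Ahlswede, A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inform. Theory 48 (2002) 569–579.

[19] H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, Schrödinger Operators, Springer, 1987.

[20] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[21] R. A. Adams, Sobolev Spaces, Academic Press, 1975.

[22] T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp. 34 (1980) 441–463.
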